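# Correlated Equilibria of the Waterfilling Game in Digital Subscriber Lines

Claude

*Autonomous unpublished manuscript*

We ask whether a spectrum management center that can only give private, nonbinding advice can lead selfish DSL users away from the Nash equilibria of the waterfilling game. For symmetric positive semidefinite tone matrices, we show that it cannot: every correlated equilibrium is a lottery over Nash equilibria. Under the spectral radius condition of Luo and Pang, we show that the game is even dominance solvable. Both results hold for all noise levels, budgets, and masks, and both have converses on two-tone channels. In contrast, asymmetric positive definite tone matrices, which make the Nash equilibrium unique, leave room for advice. In a three-user example, advice multiplies every user's rate by a factor that is unbounded as the noise vanishes. Finally, if users may commit in advance to obey the center, the gain in sum rate can be unbounded even for two users with arbitrarily weak symmetric crosstalk, given enough tones.

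## 1. INTRODUCTION

Lines in a DSL binder disturb one another through crosstalk, and they often belong to competing operators. Yu et al. [1] modeled this situation as a game in which each user spreads a power budget over the tones so as to maximize its own rate. Their iterative waterfilling algorithm (IWFA) seeks a Nash equilibrium of this game.

Luo and Pang [2] discovered that the equilibrium conditions are equivalent to a linear complementarity problem (LCP). They deduced that the equilibrium is unique if the tone matrices are positive definite or if a certain spectral radius is below one. They also showed that, under symmetric crosstalk, the IWFA is a coordinate descent method for a single quadratic function. Scutari et al. proved that independent randomization creates no further equilibria [3] and extended the convergence theory to asynchronous updates [4]. See [5] for later developments.

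The LCP arises because a user's marginal rate on a tone is the reciprocal of an affine function, and comparing reciprocals amounts to comparing the functions themselves. This step requires the user to know the interference. Suppose instead that a spectrum management center draws a profile of spectra at random and tells each user only its own. If nobody gains by disobeying, the result is a *correlated equilibrium* [6]. Users now compare expected reciprocals, and the linear structure is lost. Do the conclusions drawn from the LCP survive, or can the center exploit the nonlinearity that the LCP hides?

The standard theory does not decide this. Neyman [7] showed that correlation adds only lotteries over Nash equilibria in games with a smooth concave potential, which covers the parallel multiple access channel [8]. Ui [9] proved uniqueness of the correlated equilibrium when the weighted payoff gradients are strictly monotone. However, the quadratic function of [2] reproduces only the best responses to known interference, and it is not a potential for the rates. Monotonicity can fail for every choice of weights, even with arbitrarily weak symmetric crosstalk (see the Appendix). Correlated equilibria have been studied for finite power control games [10], but to our knowledge the question above has not been considered for the game of [1, 2].

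We answer it for each of the channel conditions in [2]. With symmetric crosstalk, positive semidefiniteness forces every correlated equilibrium to consist of Nash equilibria, and no weaker condition on the individual tone matrices does so. The spectral radius condition gives more: a single profile survives the iterated removal of strictly dominated spectra. Positive definiteness without symmetry does not suffice, and advice can then benefit every user. Thus the two uniqueness conditions of [2] behave quite differently once a mediator is present.

Section 2 derives the equilibrium conditions and a basic inequality. Section 3 proves the uniqueness results and a consequence for learning algorithms. Section 4 constructs channels on which advice or commitment pays, and Section 5 concludes. The Appendix collects background material.

## 2. HARMONIC MEAN FORMULATION

We use the model of [2], with $m$ users and $n$ tones. User $i$ chooses a spectrum from

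$$\mathcal P^i=\Big\{p^i\in\mathbb R^n : 0\le p^i_k\le \mathrm{CAP}^i_k\ \ \forall k,\ \ \sum_k p^i_k\le P^i_{\max}\Big\},\tag{1}$$

where $0<\mathrm{CAP}^i_k\le\infty$ and $0<P^i_{\max}<\sum_k\mathrm{CAP}^i_k$. Let $\widehat{\mathcal P}^i$ be the subset on which the budget is exhausted. All masks in our examples are infinite.

The *tone matrix* $M_k=(\alpha_k^{ij})$ is entrywise nonnegative with unit diagonal. Writing $p_k=(p_k^i)_{i=1}^m$, the total received power and the rate of user $i$ are

$$y^i_k=\sigma^i_k+(M_kp_k)_i,\qquad f_i(p)=\sum_k\log\frac{y^i_k}{y^i_k-p^i_k},\tag{2}$$

where the noise powers $\sigma_k^i$ are positive. The denominators do not depend on $p^i$. The rate is strictly concave and strictly increasing in $p^i$, and it is convex in the other users' spectra $p^{-i}$.

Let $\Gamma$ be the matrix with zero diagonal and $\Gamma_{ij}=\max_k\alpha^{ij}_k$ for $i\ne j$. By [2, Theorem 1 and Proposition 2], a Nash equilibrium exists, and it is unique under either of the following conditions:

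- every $M_k$ is positive definite, meaning $v^TM_kv>0$ for all $v\ne0$;
- the spectral radius satisfies $\rho(\Gamma)<1$.

The second condition appears in [2] as $\rho(\Upsilon)<1$, where $\Upsilon$ is the Gauss-Seidel matrix associated with $\Gamma$. The two forms are equivalent by the Stein-Rosenberg theorem [11].

Now let $p$ be a random profile in $\prod_i\mathcal P^i$, and let $\mathbb E_i$ denote conditional expectation given $p^i$. We call $p$ a *correlated equilibrium* if, for every $i$ and almost surely, $p^i$ maximizes $q\mapsto\mathbb E_i f_i(q,p^{-i})$ over $\mathcal P^i$. The Nash equilibria are the constant correlated equilibria. Define the conditional harmonic means

$$h^i_k=\big(\mathbb E_i[1/y^i_k]\big)^{-1}.\tag{3}$$

**Proposition 1.** *A random profile $p$ is a correlated equilibrium if and only if, for every $i$ and almost surely, $p^i\in\widehat{\mathcal P}^i$ and*

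$$h^i_k\ge h^i_\ell\quad\text{whenever } p^i_k<\mathrm{CAP}^i_k\text{ and }p^i_\ell>0.\tag{4}$$

*For $p^i\in\widehat{\mathcal P}^i$, condition (4) is equivalent to*

$$(q-p^i)^Th^i\ge0\quad\forall q\in\widehat{\mathcal P}^i.\tag{5}$$

*Proof.* The conditional expected rate is concave and strictly increasing, so its maximizer lies in $\widehat{\mathcal P}^i$. Its gradient at $p^i$ is $(1/h_k^i)_k$. The feasible directions of $\widehat{\mathcal P}^i$ at $p^i$ are the nonnegative combinations of transfers from a tone $\ell$ with $p^i_\ell>0$ to a tone $k$ with $p^i_k<\mathrm{CAP}^i_k$. Optimality therefore means that $1/h^i_k\le1/h^i_\ell$ for all such pairs, which is (4). The same description of the feasible directions shows that (4) is equivalent to (5). □

For constant $p$ we have $h=y$, and (5) is the affine variational inequality of [2]. For random $p$, the harmonic mean lies below the arithmetic mean, so fluctuating interference makes a tone more attractive. The next result bounds this effect. As in [7, 9], we pair the optimality conditions at a correlated equilibrium with those at a Nash equilibrium. The difference is that we take reciprocals of the marginal rates first.

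**Proposition 2.** *Let $p$ be a correlated equilibrium, let $p^*$ be a Nash equilibrium, and put $x=p-p^*$. For each $i$ and $k$, let $\xi^i_k$ be any bounded measurable function of $p^i$. Then*

$$\mathbb E\sum_k\Big[x_k^TM_kx_k-\sum_i\frac{p^i_k}{y^i_k}\big((M_kx_k)_i-\xi^i_k\big)^2\Big]\le0.\tag{6}$$

*Proof.* Let $y^*$ denote the received powers at $p^*$. Apply (5) at $p$ with $q=p^{*,i}$, and at $p^*$ with $q=p^i$. Adding the two inequalities gives

$$\sum_kx^i_k\,(h^i_k-y^{*,i}_k)\le0.\tag{7}$$

Fix $i$ and $k$, and drop these indices. For any bounded measurable function $a$ of $p^i$,

$$\mathbb E_i\frac{(y-a)^2}{y}=\mathbb E_iy-2a+\frac{a^2}{h}=(\mathbb E_iy-h)+\frac{(a-h)^2}{h}.$$

Taking $a=h$ and then $a=y^*+\xi$, we find that the gap $G=\mathbb E_iy-h$ satisfies

$$0\le G\le\mathbb E_i\frac{(y-y^*-\xi)^2}{y}.$$

Since $x\le p$, and both are functions of $p^i$,

$$x(h-y^*)=x\,\mathbb E_i(y-y^*)-xG\ \ge\ \mathbb E_i\Big[x(y-y^*)-\frac py\,(y-y^*-\xi)^2\Big].$$

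Substitute $y^i_k-y^{*,i}_k=(M_kx_k)_i$, sum over $i$ and $k$, take expectations, and use (7). □

## 3. UNIQUENESS ANALYSIS

If the second term of (6) were absent, positive definiteness would give $x=0$ at once. At low noise, however, the two terms can have the same order of magnitude. We first show that symmetry keeps the second term below the first.

### Symmetric interferences

We need a matrix inequality. It is a variant of the diagonal bound used by Lee and Seung [12] in nonnegative matrix factorization.

**Proposition 3.** *Let $S$ be an $m\times m$ symmetric, entrywise nonnegative, positive semidefinite matrix. Let $p,\sigma,x\in\mathbb R^m$ with $p\ge0$ and $\sigma>0$. Then*

$$\sum_i\frac{p_i\,(Sx)_i^2}{\sigma_i+(Sp)_i}\le x^TSx,\tag{8}$$

*and the inequality is strict unless $Sx=0$.*

*Proof.* Put

$$D=\mathrm{Diag}\Big(\frac{p_i}{\sigma_i+(Sp)_i}\Big),\qquad\theta=\max_i\frac{(Sp)_i}{\sigma_i+(Sp)_i}<1.$$

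The matrix $DS$ is nonnegative, its rows vanish outside the support of $p$, and $DSp\le\theta p$. The weighted row sum bound, applied on the support of $p$, gives $\rho(DS)\le\theta$. The symmetric matrix $S^{1/2}DS^{1/2}$ has the same eigenvalues as $DS$. Evaluating its quadratic form at $S^{1/2}x$ yields $x^TSDSx\le\theta\,x^TSx$. The left side is the sum in (8), and $x^TSx>0$ unless $Sx=0$. □

**Theorem 1.** (a) *Suppose that every $M_k$ is symmetric and positive semidefinite. Then every correlated equilibrium almost surely takes its values in the set of Nash equilibria. If every $M_k$ is symmetric and positive definite, the Nash equilibrium is the only correlated equilibrium.*

(b) *Let $S$ be symmetric and nonnegative with unit diagonal, but not positive semidefinite. Then some two-tone game with $M_1=M_2=S$ has a correlated equilibrium that gives positive probability to profiles that are not Nash equilibria.*

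*Proof.* (a) Take $\xi=0$ in (6). By Proposition 3, the bracket for tone $k$ is nonnegative, and it is positive unless $M_kx_k=0$. Hence $M_kx_k=0$ almost surely for every $k$. The received powers are therefore constant, so $h=y=y^*$. Condition (4) then says that almost every realized profile is a Nash equilibrium. In the definite case, $M_kx_k=0$ gives $x=0$.

(b) Choose $v\ne0$ with $Sv=-\lambda v$ and $\lambda>0$, and let $J$ be the support of $v$. Set all noise powers to one. Each user outside $J$ has budget 2 and is always told to use $(1,1)$. Each user $i\in J$ has budget $2|v_i|$. Define four profiles by

$$p^{\pm,i}=(|v_i|\pm v_i,\ |v_i|\mp v_i),\qquad q^{+,i}=(2|v_i|,0),\qquad q^{-,i}=(0,2|v_i|)\qquad(i\in J).$$

At $p^\pm$ we have $y^i_1-y^i_2=\mp2\lambda v_i$. Thus each user in $J$ receives strictly less power on the tone it occupies than on the other tone.

Give probability $(1-\varepsilon)/2$ to each of $p^\pm$ and $\varepsilon/2$ to each of $q^\pm$. Given its recommendation, a user in $J$ assigns probability $1-\varepsilon$ to one of $p^\pm$, so (4) holds for small $\varepsilon>0$. For a user outside $J$, symmetry between the tones gives $h^i_1=h^i_2$. We thus have a correlated equilibrium. At $q^\pm$, the users in $J$ occupy the tone with strictly larger received power, so $q^\pm$ are not Nash equilibria. □

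Exact symmetry is an idealization. The functions $\xi$ in Proposition 2 let us tolerate an amount of asymmetry that does not depend on the noise or the budgets. Below, $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.

**Theorem 2.** *Suppose that $M_k=S_k+\lambda_kI+A_k$ for every $k$, where $S_k$ and $A_k$ are entrywise nonnegative, $S_k$ is symmetric positive semidefinite, and*

$$\|A_k\|<\tfrac{\sqrt3}{2}\,\lambda_k.\tag{9}$$

*Then the game has exactly one correlated equilibrium, namely its Nash equilibrium.*

*Proof.* Fix a tone and drop its index, writing user indices as subscripts. Put $u=Sx$, $z=Ax$, and $\bar z_i=\mathbb E_iz_i$. Choose $\xi_i=\lambda x_i+\bar z_i$, so that $(Mx)_i-\xi_i=u_i+z_i-\bar z_i$. Since $y_i\ge\sigma_i+(Sp)_i+\lambda p_i$, the Cauchy-Schwarz inequality gives

$$\frac{p_i}{y_i}(u_i+z_i-\bar z_i)^2\le\frac{p_iu_i^2}{\sigma_i+(Sp)_i}+\frac{(z_i-\bar z_i)^2}{\lambda}.$$

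(This is trivial when $p_i=0$.) By Proposition 3, the expected contribution of this tone to (6) is at least

$$\sum_i\mathbb E\Big[\lambda x_i^2+x_i\bar z_i-\frac{z_i^2-\bar z_i^2}{\lambda}\Big]=\sum_i\mathbb E\Big[\frac{3\lambda}4x_i^2+\frac{(\bar z_i+\lambda x_i/2)^2}{\lambda}-\frac{z_i^2}{\lambda}\Big].$$

This is at least $(3\lambda/4-\|A\|^2/\lambda)\,\mathbb E\|x\|^2$, and the coefficient is positive by (9). Summing over the tones, (6) forces $x=0$ almost surely. □

For example, let $N_k$ be the entrywise minimum of $M_k$ and $M_k^T$, and let $\lambda_k$ be its least eigenvalue. Take $S_k=N_k-\lambda_kI$ and $A_k=M_k-N_k$. This shows that Theorem 2 covers a neighborhood of every symmetric positive definite tone matrix.

### Asymmetric interferences

Under $\rho(\Gamma)<1$, the proofs in [2, 4] treat waterfilling as a Euclidean projection. That description applies only to known interference. We instead compare two tones at a time, which gives a conclusion valid in every realization and hence under every belief. For one-dimensional strategies, the link between stability of best responses and dominance goes back to Moulin [13].

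A spectrum of user $i$ is *strictly dominated* against a set of opposing profiles if some member of $\mathcal P^i$ gives a strictly higher rate against each of them. Let $R_0^i=\mathcal P^i$. Obtain $R^i_{\nu+1}$ from $R^i_\nu$ by deleting the spectra that are strictly dominated against $\prod_{j\ne i}R^j_\nu$. The game is *dominance solvable* if exactly one profile survives all rounds. Write

$$\operatorname{osc}(v)=\max_kv_k-\min_kv_k,\qquad P_{\max}=(P^i_{\max})_{i=1}^m.$$

**Theorem 3.** (a) *Let $p^*$ be a Nash equilibrium. For every $\nu\ge0$, each $p^i\in R^i_{\nu+1}$ lies in $\widehat{\mathcal P}^i$ and satisfies*

$$\operatorname{osc}(p^i-p^{*,i})\le2\,(\Gamma^\nu P_{\max})_i.\tag{10}$$

*If $\rho(\Gamma)<1$, the game is dominance solvable and $p^*$ is its only correlated equilibrium.*

(b) *If $\Gamma$ is a nonnegative matrix with zero diagonal and $\rho(\Gamma)\ge1$, then some two-tone game with $M_1=M_2=I+\Gamma$ is not dominance solvable.*

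*Proof.* (a) Put $e^\nu=2\Gamma^\nu P_{\max}$, and let $Z^i_\nu$ be the closed set of all $p^i\in\widehat{\mathcal P}^i$ that satisfy (10). Then $Z_0^i=\widehat{\mathcal P}^i$. A spectrum that leaves power unused is strictly dominated, so $R_1^i\subseteq Z^i_0$. By induction, it suffices to prove that every $p^i\in\widehat{\mathcal P}^i\setminus Z^i_{\nu+1}$ is strictly dominated against $\prod_{j\ne i}Z^j_\nu$.

For such a spectrum, put $x^i=p^i-p^{*,i}$ and $\eta=\operatorname{osc}(x^i)-(\Gamma e^\nu)_i>0$. Let $x^i$ attain its maximum at $k$ and its minimum at $\ell$. Its entries sum to zero, so $x^i_k>0>x^i_\ell$. In particular, $p^{*,i}_k<\mathrm{CAP}^i_k$ and $p^{*,i}_\ell>0$. Hence $y^{*,i}_k\ge y^{*,i}_\ell$ by (4).

Take any $p^j\in Z^j_\nu$ for $j\ne i$. The vector $x^j=p^j-p^{*,j}$ has a nonpositive minimum and a nonnegative maximum, so

$$\alpha^{ij}_kx^j_k-\alpha^{ij}_\ell x^j_\ell\ \ge\ \Gamma_{ij}\min_sx^j_s-\Gamma_{ij}\max_sx^j_s\ \ge\ -\Gamma_{ij}e^\nu_j.$$

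Consequently $y^i_k-y^i_\ell\ge\eta$ against every such profile. Now move the amount $\tau=\min(\eta/2,\,x^i_k,\,-x^i_\ell)$ from tone $k$ to tone $\ell$. This move is feasible and does not depend on $p^{-i}$. It strictly raises the rate, because

$$(y^i_k-\tau)(y^i_\ell+\tau)-y^i_ky^i_\ell=\tau\,(y^i_k-y^i_\ell-\tau)>0.$$

This proves (10).

If $\rho(\Gamma)<1$, then $e^\nu\to0$. A vector with zero sum and zero oscillation vanishes, so $\bigcap_\nu Z^i_\nu=\{p^{*,i}\}$. A Nash equilibrium is never deleted, so the game is dominance solvable. Finally, a best response to a belief cannot be strictly dominated against a set carrying that belief. The same induction thus places any correlated equilibrium in $\prod_iZ^i_\nu$ almost surely, for every $\nu$.

(b) Let $v\ge0$ be a nonzero vector with $\Gamma v=\rho(\Gamma)v$, and let $J$ be its support. Define the noise, budgets, and profiles $q^\pm$ from $v$ as in the proof of Theorem 1(b). If user $i\in J$ plays $q^{-,i}$ against $q^+$, then

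$$y^i_1-y^i_2=2(\rho(\Gamma)-1)v_i\ge0,$$

so this is a best response. For $i\notin J$ we have $(\Gamma v)_i=0$, so $(1,1)$ is a best response. The same holds with the tones exchanged. Hence both $q^+$ and $q^-$ survive every round. □

Theorem 1(a) cannot be obtained from dominance. Three users with a common crosstalk coefficient in $[1/2,1)$ have positive definite tone matrices, yet fall under Theorem 3(b).

Our results also apply when the correlation comes from a shared history of play. A sequence of profiles $p(1),p(2),\ldots$ has *no swap regret* if, for every $i$ and every continuous $\phi:\mathcal P^i\to\mathcal P^i$,

$$\limsup_{T\to\infty}\frac1T\sum_{\nu=1}^T\Big[f_i\big(\phi(p^i(\nu)),p^{-i}(\nu)\big)-f_i(p(\nu))\Big]\le0.$$

Learning rules of this kind are studied in [14].

**Corollary 1.** *Assume the hypothesis of Theorem 1(a), or that of Theorem 2, or $\rho(\Gamma)<1$. Along any sequence with no swap regret, the time average of the distance to the set of Nash equilibria tends to zero.*

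*Proof.* The empirical distributions lie in a weakly compact set. Each limit point satisfies (A.1) for all continuous $\phi$, so it is a correlated equilibrium (see the Appendix). It is therefore carried by the Nash equilibria. The claim follows because the distance function is continuous. □

## 4. GAINS FROM MEDIATION

### Advice

We now show that positive definiteness alone does not make advice useless. Fix $c\in(0,1)$, $t\in(0,1]$, and an integer $r\ge1$. Take three identical tones and $3r$ users, each with budget 2 and noise power $\sigma$. Divide the users into three groups of size $r$, indexed modulo 3. For a user $i$ in group $g$ and $j\ne i$, set

$$\alpha^{ij}_k=\begin{cases}c&\text{if $j$ is in group }g,\\ c(1+t)&\text{if $j$ is in group }g+1,\\ c(1-t)&\text{if $j$ is in group }g-1.\end{cases}\tag{11}$$

Then

$$v^TM_kv=(1-c)\|v\|^2+c\Big(\sum_iv_i\Big)^2.\tag{12}$$

The tone matrices are positive definite, so the flat profile $p^i_k=2/3$ is the unique Nash equilibrium.

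The center draws a uniformly random bijection between groups and tones. It advises each user to stay silent on its group's tone and to put power one on each of the other two.

**Theorem 4.** *This advice is a correlated equilibrium if and only if*

$$(crt)^2\ge(1-c)(\sigma+1-c+2cr).\tag{13}$$

*In that case every user's rate strictly exceeds its Nash rate. In particular:*

(a) *With three users, $c=3/4$, and $t=1$, condition (13) holds for all $\sigma\le1/2$. The ratio of each user's rate to its Nash rate tends to infinity as $\sigma\to0$.*

(b) *For every $\varepsilon\in(0,1)$, there is a game in which advice strictly benefits every user, although $\alpha^{ij}_k\le\varepsilon$ and $\alpha^{ij}_k\le(1+\varepsilon)\alpha^{ji}_k$ for all $i\ne j$, and $v^TM_kv\ge(1-\varepsilon)\|v\|^2$ for all $v$. The number of users depends on $\varepsilon$.*

*Proof.* Put $Y=\sigma+1-c+2cr$. On its silent tone, a user hears both other groups and receives $\sigma+2cr=Y-(1-c)$. On each of its active tones, it hears its own group and exactly one other group. Given its recommendation, the two possibilities are equally likely. The received power is then $Y\pm crt$, with harmonic mean $Y-(crt)^2/Y$. Thus (4) holds exactly when $(crt)^2/Y\ge1-c$, which is (13).

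Under (13), strict concavity shows that obeying is strictly better than switching to the flat spectrum. The other users' spectra are flat on average. By convexity in $p^{-i}$, the flat spectrum therefore earns at least the Nash rate in expectation. This proves the strict gain.

In case (a), condition (13) reads $9/16\ge(\sigma+7/4)/4$, that is, $\sigma\le1/2$. The rate under advice and the Nash rate are, respectively,

$$\log\Big(1+\frac1\sigma\Big)+\log\Big(1+\frac1{\sigma+3/2}\Big)\qquad\text{and}\qquad3\log\Big(1+\frac{2}{3(1+\sigma)}\Big).\tag{14}$$

The first is unbounded as $\sigma\to0$, while the second stays below $3\log(5/3)$.

For (b), take $c=\varepsilon/2$ and $t=\varepsilon/(2+\varepsilon)$. The stated bounds follow from (11) and (12). For any fixed $\sigma$, condition (13) holds once $r$ is large. □

Table 1: Rate per user in nats in Theorem 4(a), evaluated from (14).

| $\sigma$ | 0.5 | 0.1 | 0.01 | 0.001 |
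|---|---|---|---|---|
| Nash equilibrium | 1.10 | 1.42 | 1.52 | 1.53 |
| Advice | 1.50 | 2.88 | 5.12 | 7.42 |

The arithmetic mean $Y$ on an active tone always exceeds the power received on the silent tone. A user who waterfilled against the average interference would therefore reject the advice. The equilibrium is sustained entirely by the gap between the two means.

### Commitment

Suppose now that each user must decide whether to obey before seeing its recommendation. The relevant notion is the *coarse correlated equilibrium* of Moulin and Vial [15], which requires only that

$$\mathbb Ef_i(p)\ge\mathbb Ef_i(q,p^{-i})\quad\text{for all } i\text{ and all fixed }q\in\mathcal P^i.$$

Such commitments are known to help in some quadratic games where advice does not [16]. In the DSL game, no bound on the crosstalk, however small, excludes them.

**Theorem 5.** *For every $\alpha\in(0,1)$ and every $K$, there is a two-user game with all crosstalk coefficients equal to $\alpha$ that has a coarse correlated equilibrium with the following properties: both users strictly exceed their Nash rates, and the sum rate exceeds $K$ times the Nash sum rate. The number of tones and the budgets depend only on $\alpha$.*

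*Proof.* Let $N$ be a large integer, $n=2N+1$, and $\eta=1/(\alpha\sqrt N)$. User 1 has budget $1+2N\eta$ and noise power $\sigma\in(0,\eta]$ on every tone. User 2 has budget $2N$ and noise power one. The unique Nash equilibrium is flat, with powers per tone

$$\bar p^1=\eta+\frac{1-\eta}n,\qquad\bar p^2=1-\frac1n.$$

After a uniformly random permutation of the tones, the center assigns

$$(p^1_k,p^2_k)=\begin{cases}(1,\,0)&\text{on one special tone},\\(2\eta,\,1-\alpha\eta)&\text{on $N$ tones},\\(0,\,1+\alpha\eta)&\text{on the other $N$ tones}.\end{cases}$$

By symmetry and concavity, each user's best fixed deviation is its flat spectrum. Let $\Delta_i$ be the advantage of obeying over this deviation. By (2), it is the sum over tones of the logarithm of the ratio of received powers. We group the nonspecial tones into $N$ pairs, each containing one tone of each type.

For user 2, the special tone contributes at least $\log\frac{1+\alpha}{2+\alpha}>-\log2$. On a pair, both received powers equal $Y=2+\alpha\eta$ under obedience, and they equal $Y-1/n\pm\alpha\eta$ under the deviation. Thus

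$$\Delta_2\ge-\log2-N\log\Big[\Big(1-\frac1{nY}\Big)^2-\frac1{NY^2}\Big].$$

As $N\to\infty$, the right side tends to $3/4-\log2>0$.

For user 1, the special tone contributes at least $-\log(2\eta+1/n)$. Put $W=\sigma+\alpha+\eta\ge\alpha$. On a pair, the received powers are $W\pm(1-\alpha^2)\eta$ under obedience, with product at least $W^2-\eta^2$. Under the deviation they are $W+(1-\eta)/n\mp\alpha^2\eta$, with product at most $(W+1/n)^2$. For $N>\alpha^{-4}$, it follows that

$$\Delta_1\ge-\log\Big(2\eta+\frac1n\Big)+N\log\Big(1-\frac1{\alpha^4N}\Big)-2N\log\Big(1+\frac1{\alpha n}\Big).$$

The first term tends to infinity, and the other two have finite limits.

Neither bound involves $\sigma$. We can therefore fix $N$ so that $\Delta_1,\Delta_2>0$ for all $\sigma\in(0,\eta]$, which gives a coarse correlated equilibrium. As in Theorem 4, the flat deviation earns at least the Nash rate, so both users gain strictly. Finally, let $\sigma\to0$. User 1 earns at least $\log(1/\sigma)$ on the special tone, while both Nash rates remain bounded. □

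## 5. CONCLUSIONS

The linear description of the DSL game is exact only when users know the interference they face. Its predictions nevertheless withstand arbitrary private advice when the tone matrices are symmetric positive semidefinite, when they satisfy the perturbation bound (9), or when $\rho(\Gamma)<1$. For general positive definite tone matrices they do not, and advice can yield an unbounded gain for every user. Commitment can help even on weak symmetric channels.

Two questions remain open. Theorem 4 uses at least three users, and we do not know whether positive definiteness alone makes the correlated equilibrium unique for two. We also do not know the best constant in (9).

## APPENDIX

## BACKGROUND ON CORRELATED EQUILIBRIA

The definition in Section 2 is equivalent to the requirement that

$$\mathbb Ef_i\big(\phi(p^i),p^{-i}\big)\le\mathbb Ef_i(p)\tag{A.1}$$

for every $i$ and every measurable $\phi:\mathcal P^i\to\mathcal P^i$. One direction follows by conditioning. For the other, take $\phi$ to be the conditional best response, which is unique and measurable. It is enough to check continuous $\phi$. Indeed, continuous maps are dense in $L^1$ of the law of $p^i$, and they can be projected onto the compact convex set $\mathcal P^i$. Bounded convergence along a subsequence then extends (A.1) to all measurable maps.

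We finally show that the concave potential condition of [7] and the monotonicity condition of [9] do not cover Theorems 1 and 3. Each implies that the map $(-w_i\nabla_{p^i}f_i)_i$ is monotone for some constants $w_i>0$.

Take three users and two tones, with budgets 2 and noise power $\sigma$. Let the pairs $\{1,2\}$ and $\{2,3\}$ have symmetric crosstalk $\alpha\in(0,1/2)$, and let users 1 and 3 not interfere. The tone matrices are symmetric positive definite, and $\rho(\Gamma)<1$. Writing $p^i=(s_i,2-s_i)$, we have

$$-\frac{\partial^2f_i}{\partial s_i\,\partial s_j}=\alpha^{ij}\kappa_i,\qquad\kappa_i=(y^i_1)^{-2}+(y^i_2)^{-2}.$$

Monotonicity requires $4w_1\kappa_1w_2\kappa_2\ge\alpha^2(w_1\kappa_1+w_2\kappa_2)^2$ at every profile. Hence $\kappa_1/\kappa_2$ can vary by a factor of at most $16/\alpha^4$. But this ratio is at most 4 at $s=(1,1,1)$ and at least $\alpha^2/(2\sigma^2)$ at $s=(0,0,1)$. For small $\sigma$, no weights work.
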